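# The Speed Limit of Data-Normalized Adaptive Filters With Independent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider an $M$-tap adaptive filter with iid regressors and a fixed, memoryless, scalar data nonlinearity. Let $\lambda$ be the smallest eigenvalue of the correlation matrix of the normalized regressor. NLMS forgets its initial error at a rate of order $\lambda$. This paper determines how far any other nonlinearity can improve on that rate. For fixed $M$ and every $p>0$, the largest decay rate of the $p$th error moment, over all nonlinearities and all input distributions, is of order $\lambda^{p/(p+1)}$. For $p\ge1$, the order in $M$ is determined as well. In mean square, the limit is found exactly for small $\lambda$ and is asymptotic to $\frac34\lambda^{2/3}$. The exponent $p/(p+1)$ also limits the typical runs of every filter with a bounded $p$th moment, and three-tap Gaussian data attain it up to a logarithm. The results concern the transient, not the steady-state error.

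**Index Terms**—Adaptive filter, data nonlinearity, lower bound, moment stability, randomized Kaczmarz method, transient analysis.

## I. INTRODUCTION

Data normalization lets an adaptive filter choose its step after seeing the regressor. Al-Naffouri and Sayed [1] gave a mean-square analysis of such filters that holds for an arbitrary nonlinearity and an arbitrary distribution of iid regressors. Their theory evaluates any given member of this class. It does not say how fast the best member can be.

Several parts of this question have been studied. Optimal nonlinearities for particular input models appear in [2], [3], and LMS is compared with NLMS in [4]. Strohmer and Vershynin [5] proved matching bounds of order $\lambda$ for the randomized Kaczmarz method, which is NLMS with unit step. The ceiling $1/M$ for such projection methods appears in [6], and higher even moments are bounded in [7]. With exact gradients, random long steps are known to accelerate convergence [8], [9]. With stochastic gradients, large steps produce heavy tails [10], and typical runs can differ greatly from the mean square [11]. We know of no earlier sharp limit that covers all scalar nonlinearities.

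We show that rare long steps can beat NLMS by a power of $\lambda$. The best power is decided by which moment of the error must remain bounded.

### A. Contributions of the Work

Put
$$m_p=M^{\max(p/2-1,\,0)},\qquad \Delta_p=\min\Big\{\frac1M,\ (m_p\lambda^p)^{1/(p+1)}\Big\}.\tag{1}$$

a) Section II shows that moment stability limits the size and frequency of long steps.

b) Section III finds the exact mean-square limit for $\lambda\le4/(9(M+3))$ (Theorem 1).

c) Section IV bounds the rate of every moment and the progress of typical runs (Theorem 2). The case $p<1$, where the mean may not exist, needs a separate argument.

d) Section V proves the main result (Theorem 3). The best $p$th-moment rate is of order $\Delta_p$ for $p\ge1$, and lies between the orders $\Delta_p$ and $M^2\Delta_p$ for $p<1$. Theorem 4 gives the Gaussian example.

### B. Notation

Data are real. The regressor $u$ is a row vector, and all other vectors are columns. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|A|=(A^TA)^{1/2}$. Constants $c,C$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$, are positive and depend only on $p$.

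### C. Data-Normalized Filters and Their Rates

Let $M\ge2$, and let the regressors $u_i$ be iid and almost surely nonzero. For measurements $d(i)=u_iw^o+v(i)$, the scalar-normalized filters of [1] are
$$w_i=w_{i-1}+\mu\frac{u_i^T}{g[u_i]}\big(d(i)-u_iw_{i-1}\big),\tag{2}$$
where $\mu>0$ and $g$ is positive and measurable. Define
$$a=\frac{u^T}{\|u\|},\qquad \eta=\frac{\mu\|u\|^2}{g[u]},\qquad T=I-\eta aa^T,\qquad \Phi_n=T_n\cdots T_1 .$$
The transient part of the weight error is $\Phi_n(w^o-w_0)$. Call the filter *$p$-stable* if $\sup_nE\|\Phi_n\|^p<\infty$. Its *$p$th-moment rate* is then
$$\gamma_p=1-\rho_p,\qquad \rho_p=\lim_n\big(E\|\Phi_n\|^p\big)^{1/n}\le1,$$
where the limit exists by submultiplicativity.

Assume $\lambda=\lambda_{\min}(Eaa^T)>0$. Let $x$ be a corresponding unit eigenvector and put $\theta=a^Tx$, so that $E\theta^2=\lambda\le1/M$.

For NLMS with $\eta=1$, we have $\|T\|\le1$ and $E\|Tw\|^2\le(1-\lambda)\|w\|^2$. Hence $\gamma_p\ge\min(1,p/2)\lambda$. Our object is
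$$\Gamma_p(M,\lambda)=\sup\gamma_p,$$
taken over all regressor distributions with $\lambda_{\min}(Eaa^T)\le\lambda$ and all $p$-stable filters (2).

## II. MOMENT RELATIONS

### A. Consequences of Time Reversal

Since the $T_i$ are symmetric and iid, $\Phi_n^T$ has the same law as $\Phi_n$. Fix $n$, write $A=\Phi_n$, and let $\Psi_k=A_k\cdots A_1$ be a product of independent copies of $A$.

Let $\omega=\omega(A)\ge0$ satisfy $\omega(A^T)=\omega(A)$ and $E\omega\|A\|^2<\infty$. The map $\mathcal F\Sigma=E[\omega A^T\Sigma A]$ is self-adjoint for the trace inner product. For $n=1$ and $\omega=1$, it is the weighting recursion of [1]. For even $k$, Jensen's inequality on the spectrum of $\mathcal F$ gives
$$\Big(\frac{E\,\omega\|A\|_F^2}{M}\Big)^k\le\frac{\operatorname{Tr}\mathcal F^kI}{M}\le E\big[\omega_1\cdots\omega_k\|\Psi_k\|^2\big].\tag{3}$$

For $p\le2$, take $\omega=\|A\|^{p-2}$, with $\omega(0)=0$. The left side of (3) is at least $(E\|A\|^p/M)^k$. The right side is at most $E\|\Psi_k\|^p$.

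For $p>2$, take $\omega=Y^{p/2-1}$ with $Y=\|A\|_F^2/M$. Hölder's inequality turns (3) into
$$(EY^{p/2})^k\le(EY^{p/2})^{k(1-2/p)}(E\|\Psi_k\|^p)^{2/p}.$$

For $p\ge1$, put $Z=x^TAx$. The matrix $B=E[|Z|^{p-1}\operatorname{sgn}(Z)A]$ is symmetric, so
$$(E|Z|^p)^k=(x^TBx)^k\le\|B^k\|\le(E|Z|^p)^{k(1-1/p)}(E\|\Psi_k\|^p)^{1/p}.$$

In each case, take $k$th roots and use $(E\|\Psi_k\|^p)^{1/k}\to\rho_p^n$.

**Lemma 1 (Finite-Time Bounds):** For a $p$-stable filter and every $n$,
$$E\|\Phi_n\|^p\le M\rho_p^n\qquad(0<p\le2),\tag{4}$$
$$E\|\Phi_n\|_F^p\le M^{p/2}\rho_p^n\qquad(p>2),\tag{5}$$
$$E|x^T\Phi_nx|^p\le\rho_p^n\qquad(p\ge1).\tag{6}$$

In particular, a fast asymptotic rate cannot hide a transient that grows with $1/\lambda$.

### B. The Budget for Long Steps

For $p\le2$, Appendix A proves $E\operatorname{Tr}|T|^p\le M\rho_p$. This reads
$$M-1+E|1-\eta|^p\le M\rho_p .$$
For $p>2$, (5) with $n=1$ gives
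$$\rho_p\ge E\Big(1-\frac1M+\frac{(1-\eta)^2}{M}\Big)^{p/2}\ge1-\frac p{2M}+\frac{E|1-\eta|^p}{M^{p/2}}.$$
Together with $\rho_p\le1$, these inequalities give the following.

**Lemma 2 (Step Budget):** Every $p$-stable filter satisfies
$$\gamma_p\le\frac{\max(1,p/2)}M,\qquad E|1-\eta|^p\le\max(1,p/2)\,m_p .$$

## III. THE MEAN-SQUARE LIMIT

We begin with $p=2$, where the answer is exact. In this section, $\mathcal F\Sigma=E[T\Sigma T]$.

### A. Upper Bound

The map $\mathcal F$ is self-adjoint, and $\|\mathcal F^k\Sigma\|_F\le\|\Sigma\|_FE\|\Phi_k\|^2$. Its eigenvalues are therefore at most $\rho_2$. For $\Sigma>0$, it follows that
$$\gamma_2\operatorname{Tr}\Sigma^2\le E\big[2\eta\,a^T\Sigma^2a-\eta^2(a^T\Sigma a)^2\big]\le E\Big(\frac{a^T\Sigma^2a}{a^T\Sigma a}\Big)^2 .$$
Choose $\Sigma=\alpha I+(1-\alpha)xx^T$ with $0<\alpha<1$. The last ratio equals $\alpha+\tau$, where
$$\tau=\frac{(1-\alpha)\theta^2}{\alpha+(1-\alpha)\theta^2}.$$
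Moreover,
$$(\alpha+\tau)^2-\alpha^2=\frac{1-\alpha}{\alpha}\theta^2(1-\tau)(2\alpha+\tau)\le\frac{(1-\alpha)(1+2\alpha)^2}{4\alpha}\theta^2 .$$
Hence
$$\gamma_2\le\frac{\alpha^2+\lambda(1-\alpha)(1+2\alpha)^2/(4\alpha)}{1+(M-1)\alpha^2}.\tag{7}$$

### B. Equality

Let $0<\alpha\le1/4$, and set
$$D=1-2\alpha+(3M+1)\alpha^2,\quad s=\frac{\alpha(1-2\alpha)}{(1-\alpha)(1+2\alpha)},\quad r=\frac{8\alpha^2(1-\alpha)}{(1-2\alpha)D}.$$
Then $r\le1$, because
$$(1-2\alpha)D-8\alpha^2(1-\alpha)=1-4\alpha+3(M-1)\alpha^2(1-2\alpha).$$

Let $b$ be uniform on $\pm e_1,\dots,\pm e_{M-1}$. With probability $1-r$, take $a=b$ and $\eta=1$. With probability $r$, take
$$a=\sqrt{1-s}\,b+\sqrt s\,e_M,\qquad \eta=\frac{1+2\alpha}{4\alpha}.$$
Let $\Sigma=\operatorname{diag}(\alpha,\dots,\alpha,1)$. Steps of the second kind have $\eta\,a^T\Sigma a=1/2$. By symmetry, $\Sigma-\mathcal F\Sigma$ is diagonal, with entries $E[\eta a_j^2(2\Sigma_{jj}-\eta a^T\Sigma a)]$. The last entry is
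$$\frac{3r(1-2\alpha)}{8(1-\alpha)}=\frac{3\alpha^2}D,$$
and each of the others is
$$\frac1{M-1}\Big[(1-r)\alpha-\frac{r(1-4\alpha)}{8\alpha(1-\alpha)}\Big]=\frac{3\alpha^3}D .$$
Thus $\mathcal F\Sigma=(1-3\alpha^2/D)\Sigma$. Since $\Sigma>0$, we get $\gamma_2=3\alpha^2/D$.

Here $E(a^Te_M)^2=rs$, and substituting $\lambda=rs$ into (7) gives the same value $3\alpha^2/D$. For a bound valid at every $\lambda$, put $\alpha=\lambda^{1/3}/2$ in (7) and use $(1-\alpha)(1+2\alpha)^2\le1+3\alpha$.

**Theorem 1 (Mean-Square Limit):** For all $M\ge2$ and $0<\lambda\le1/M$,
$$\Gamma_2(M,\lambda)\le\tfrac34(\lambda^{2/3}+\lambda).$$
For $0<\alpha\le1/4$ and $D$ as above,
$$\Gamma_2\Big(M,\frac{8\alpha^3}{(1+2\alpha)D}\Big)=\frac{3\alpha^2}{D}.$$
These arguments cover $0<\lambda\le4/(9(M+3))$. For fixed $M$, $\Gamma_2\sim\frac34\lambda^{2/3}$ as $\lambda\to0$.

## IV. LIMITS FOR ARBITRARY MOMENTS

### A. The Case $p\ge1$

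Let $\delta=E\min(1,\eta\theta^2)$. Hölder's inequality and Lemma 2 give
$$\delta\le E(\eta\theta^2)^{\frac p{p+1}}\le(E\eta^p)^{\frac1{p+1}}\lambda^{\frac p{p+1}}\lesssim(m_p\lambda^p)^{\frac1{p+1}}.\tag{8}$$
By (6) with $n=1$,
$$\gamma_p\le1-E|1-\eta\theta^2|^p\le p\delta.\tag{9}$$

This also identifies the source of any acceleration. Suppose that $\eta\le2$ always, as for NLMS and $\epsilon$-NLMS with $\mu\le2$. Then $\delta\le2\lambda$. Also $\|\Phi_n\|\le1$, so $\gamma_p\le\gamma_1$ for $p<1$. Such filters therefore satisfy
$$\gamma_p\le2\max(1,p)\lambda\qquad\text{for all }p>0.\tag{10}$$

We next bound typical runs of a general $p$-stable filter with $p>1$. The symmetric matrix $B=E[T\,1_{\{\eta\theta^2\le1\}}]$ satisfies $x^TBx=1-\delta$. It also satisfies $\|B\|\le1$, since $\|B\|^k\le E\|\Phi_k\|$ is bounded in $k$.

Let $Z=x^T\Phi_nx$ if $\eta_k\theta_k^2\le1$ for all $k\le n$, and let $Z=0$ otherwise. Since $s^n\ge1-n(1-s)$ on $[-1,1]$,
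$$EZ=x^TB^nx\ge1-n\delta .$$
By (6), $E|Z|^p\le1$. The convex function $\psi(z)=|z|^p-1-p(z-1)$ is nonnegative and vanishes only at $1$. We have $E\psi(Z)\le pn\delta$, and hence
$$P\big(x^T\Phi_nx<\tfrac12\big)\le\frac{pn\delta}{\psi(1/2)}.\tag{11}$$

### B. The Case $0<p\le1$

Put $\xi_k=\Phi_kx$ and $S_n=\sum_{k=0}^n\|\xi_k\|^{2p}$. Each increment $\xi_k-\xi_{k-1}$ is parallel to $a_k$. By Cauchy–Schwarz and $p\le1$,
$$|x^T\xi_n-1|\le\sum_{k=1}^n|\theta_k|\,\|\xi_k-\xi_{k-1}\|\le2\Big(\sum_{k=1}^n\theta_k^2\Big)^{1/2}S_n^{1/(2p)}.\tag{12}$$

Only $p$th moments are bounded, so a direct estimate allows $S_n$ to be of order $n^2$. We show that it is of order $n$:
$$P(S_n\ge L)\le M\sqrt{(2n+1)/L}\qquad(L>0).\tag{13}$$
The proof joins a run to a time-reversed run. It is in the spirit of the maximal inequality for reversible Markov chains [12], although $\xi_k$ is not assumed to be such a chain.

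*Step 1: weights.* With $S_{-1}=0$, define
$$\omega_k=\Big(\frac{\min(S_k,L)-\min(S_{k-1},L)}L\Big)^{1/2},\qquad0\le k\le n,$$
and set $\omega_k=0$ for $k>n$. Each $\omega_k$ is a function of $T_1,\dots,T_k$. For every sequence of matrices, $\sum_k\omega_k^2\le1$ and $\|\xi_k\|^p\ge\sqrt L\,\omega_k$. Omitting terms with $\xi_k=0$, let
$$Q=E\sum_k\omega_k\|\xi_k\|^{p-2}\xi_k\xi_k^T .$$
Since $\sum_k\omega_k^2=1$ when $S_n\ge L$,
$$\operatorname{Tr}Q\ge\sqrt L\,P(S_n\ge L).$$

*Step 2: two runs.* Let primes denote an independent run. A cosine $c$ satisfies $c^2\le|c|^p$, so
$$\frac{(\operatorname{Tr}Q)^2}M\le\operatorname{Tr}Q^2\le\sum_{k,l}E\big[\omega_k\omega_l'\,|\xi_l'^T\xi_k|^p\big].\tag{14}$$

*Step 3: joining the runs.* Fix a pair $(k,l)$ and let $j=k+l$. The corresponding expectation in (14) is unchanged if we take
$$(T_1',\dots,T_l')=(T_j,\dots,T_{k+1}),$$
because these matrices are iid and independent of $T_1,\dots,T_k$. With this choice,
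$$\xi_l'^T\xi_k=x^T\Phi_jx,$$
which depends on $(k,l)$ only through $j$.

For fixed $j$, the $\omega_k$ are the weights of the sequence $(T_1,\dots,T_j)$, and the $\omega_l'$ are the weights of its reversal. Cauchy–Schwarz gives $\sum_{k+l=j}\omega_k\omega_l'\le1$. By (4), the right side of (14) is therefore at most
$$\sum_{j=0}^{2n}E|x^T\Phi_jx|^p\le(2n+1)M .$$
This proves (13).

Now let $n\ge1$. By (13) and Markov's inequality, with probability at least $0.9$ we have both $S_n<1200M^2n$ and $\sum_{k\le n}\theta_k^2\le20n\lambda$. On that event, (12) is at most $1/2$ whenever
$$n\le n_0=c\,(M^2\lambda^p)^{-1/(p+1)},$$
for a small enough $c$.

If $n_0\ge1$, apply (4) at $n=\lfloor n_0\rfloor$. It gives $M\rho_p^n\ge0.9\cdot2^{-p}\ge1/3$, and hence
$$\gamma_p\le\frac{2\ln(3M)}{n_0}\lesssim M^2\lambda^{p/(p+1)}.$$
If $n_0<1$, this bound is trivial. Combining it with Lemma 2, (8), (9), and (11) gives the following result.

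**Theorem 2 (Speed Limit):** Consider any $p$-stable filter (2) with iid regressors.

a) If $p\ge1$, then $\gamma_p\lesssim\Delta_p$. If $0<p<1$, then $\gamma_p\lesssim M^2\Delta_p$.

b) Let $K=m_p$ for $p>1$ and $K=M^2$ for $p\le1$. For each $n\le c\,(K\lambda^p)^{-1/(p+1)}$,
$$P\big(x^T\Phi_nx\ge\tfrac12\big)\ge0.9 .$$

Part b) shows that the limit is not caused by a few bad runs. Most runs retain half of an initial error in the weakest direction.

## V. FILTERS THAT REACH THE LIMIT

### A. A Two-Branch Normalization

Let $u^{(M)}$ denote the last entry of $u$. For a threshold $0<t\le1$, take $\mu=1$ and
$$g[u]=\begin{cases}(u^{(M)})^2,&|u^{(M)}|\ge t\|u\|,\\ \|u\|^2,&\text{otherwise.}\end{cases}\tag{15}$$
This is NLMS, except for a long step when the last entry is relatively large.

Suppose that, up to an irrelevant sign, $a=(\sigma b,\theta)$ with $0\le\theta\le1$ and $\sigma=\sqrt{1-\theta^2}$. Here $b\in\mathbb R^{M-1}$ is a unit vector independent of $\theta$. We use two models, each with a function $N$ on $\mathbb R^{M-1}$.

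- *Axis model* (similar to that of [4]): $b$ is uniform on the vectors $\pm e_j$, and $N(y)=\sum_j|y_j|^p$.
- *Sphere model:* $b$ is uniform on the sphere, and $N(y)=\|y\|^p$.

In both, $N(b)=1$ and $N(y+y')\le2^p(N(y)+N(y'))$. With $c_0=\min(1,p/2)$, we also have
$$EN(y-bb^Ty)\le(1-c_0/M)N(y),\qquad E|b^Ty|^p=\kappa N(y).\tag{16}$$
In the axis model, (16) is immediate, with $\kappa=1/(M-1)$. In the sphere model, the first part follows from $(1-s)^{p/2}\le1-c_0s$, and $\kappa\le1$. For $p\ge2$, writing a standard Gaussian vector as its norm times $b$ shows that the sphere model has $\kappa\lesssim M^{-p/2}$.

Write the error as $w=(y,z)$ with $z$ scalar, and define
$$V(w)=|z|^p+\nu N(y),\qquad \nu=4^{-p-1}t^p .$$
A long step has $\theta\ge t$ and $\eta=\theta^{-2}$. It maps $(y,z)$ to
$$z'=-\frac\sigma\theta\,b^Ty,\qquad y'=y-\Big(\frac{\sigma^2}{\theta^2}b^Ty+\frac\sigma\theta z\Big)b .$$
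Thus it removes $z$ from the last coordinate and places an amplified copy in the other coordinates, where ordinary steps remove it quickly. We have $|z'|^p\le t^{-p}|b^Ty|^p$ and
$$N(y')\le2^pN(y)+4^p\big(t^{-2p}|b^Ty|^p+t^{-p}|z|^p\big).$$
Averaging over $b$ gives, with $C_1=5\cdot4^p$,
$$E_bV(Tw)\le\tfrac14|z|^p+C_1(1+\kappa t^{-2p})\,\nu N(y).\tag{17}$$

### B. Extremal Regressors

Use the axis model for $p\le2$ and the sphere model for $p>2$. Then $\kappa\lesssim1/(Mm_p)$. Let $\theta=t$ with probability $r$, and let $\theta=0$ otherwise. By (16) and (17),
$$EV(Tw)\le\Big(1-\frac{3r}4\Big)|z|^p+\Big(1-\frac{c_0}M+C_1r(1+\kappa t^{-2p})\Big)\nu N(y).$$
There is a constant $c\le1$ such that the second coefficient is at most $1-r$ whenever
$$r\le c\min\{1/M,\ m_pt^{2p}\}.$$
The choice $r=c\Delta_p$, $t^2=\min(1,\lambda/r)$ meets this condition. It also gives $\lambda_{\min}(Eaa^T)\le rt^2\le\lambda$.

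Hence $EV(\Phi_nw)\le(1-3r/4)^nV(w)$. Since $V(w)$ lies between two positive multiples of $\|w\|^p$, the filter is $p$-stable with $\gamma_p\ge3r/4$. Theorem 2 supplies the opposite bound.

**Theorem 3 (Optimal Rate):** Let $M\ge2$ and $0<\lambda\le1/M$. With constants that depend only on $p$,
$$\Gamma_p(M,\lambda)\asymp\min\Big\{\frac1M,\ \big(M^{\max(p/2-1,\,0)}\lambda^p\big)^{1/(p+1)}\Big\}\qquad(p\ge1),$$
$$\Delta_p\lesssim\Gamma_p(M,\lambda)\lesssim M^2\Delta_p\qquad(0<p<1).$$
In particular, for fixed $M$ and every $p>0$, the optimal rate is of exact order $\lambda^{p/(p+1)}$.

Two consequences follow.

1) In this example, $e_M$ is a weakest direction, and $P(e_M^T\Phi_ne_M\ge\frac12)\le2^p(1-3r/4)^n$. So the power of $\lambda$ in Theorem 2b) is also optimal.

2) Any joint law of $(a,\eta)$ is realized by LMS with $\mu=1$ and $u=\sqrt\eta\,a^T$. In view of (10), Theorem 3 therefore also measures how much faster than NLMS plain LMS can be on the same data.

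### C. Gaussian Regressors

Let $M=3$ and $u\sim\mathcal N(0,\operatorname{diag}(1,1,\varepsilon^2))$. The sphere model applies. The sum of the squares of the first two entries is exponentially distributed, so
$$P(\theta\ge s)=1-\Big(1+\varepsilon^2\frac{1-s^2}{s^2}\Big)^{-1/2}.$$
Integration gives $\lambda=E\theta^2\asymp\varepsilon^2\ln(1/\varepsilon)$ for small $\varepsilon$.

Define $t$ by $\varepsilon=\beta t^{p+1}$, where $\beta$ is a small constant. As $\varepsilon\to0$, the probability of a long step is $r\sim\beta^2t^{2p}/2$. Ordinary steps now couple $y$ and $z$, but Appendix B shows that $EV(Tw)\le(1-r/2)V(w)$ still holds.

**Theorem 4 (Gaussian Data):** Fix $p>0$. For these iid regressors and all sufficiently small $\varepsilon$, the filter (15) with the above threshold has
$$\gamma_p\gtrsim\varepsilon^{2p/(p+1)}\asymp\Big(\frac\lambda{\ln(1/\lambda)}\Big)^{p/(p+1)}.$$
On the same data, every $p$-stable filter (2) has $\gamma_p\lesssim\lambda^{p/(p+1)}$, and every filter with $\eta\le2$ has $\gamma_p\lesssim\lambda$.

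## VI. CONCLUDING REMARKS

For fixed length and iid regressors, scalar normalization can shorten the NLMS time constant $\lambda^{-1}$ to order $\lambda^{-p/(p+1)}$, and no further, if the $p$th moment is to stay bounded. The exponent is $1/2$ for the first moment, $2/3$ for the mean square, and $4/5$ for the fourth moment.

The filters that reach the limit use knowledge of the weak direction, and no claim is made about their steady-state error. Matrix nonlinearities, time-varying steps, and normalizations with memory lie outside the class studied. The exact dependence on $M$ for $p<1$ remains open.

## APPENDIX A: A TRACE INEQUALITY

Let $0<p\le2$, and let $A$ be a random symmetric $M\times M$ matrix with $E\|A\|^p<\infty$. For iid copies, put $\rho=\lim_k(E\|A_k\cdots A_1\|^p)^{1/k}$. We prove
$$E\operatorname{Tr}|A|^p\le M\rho .$$

The case $M=1$ is an equality. If a fixed proper nonzero subspace is almost surely invariant under $A$, then so is its orthogonal complement, and the claim follows by induction on $M$. Assume that there is no such subspace. We use Jensen's inequality in the form
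$$v^T|B|^pv\le\|Bv\|^p\qquad(\|v\|=1).\tag{18}$$

For symmetric $H$ with zero trace, define
$$A_H=e^HAe^{-H},\qquad K(H)=E|A_H|^p .$$
The map $K$ is continuous. We claim that its traceless part $K_0$ vanishes somewhere.

Suppose that it does not. For each $R>0$, apply Brouwer's theorem to $H\mapsto RK_0(H)/\|K_0(H)\|$ on the ball of radius $R$. This gives an $H$ of norm $R$ for which $K_0(H)$ is a positive multiple of $H$. A top unit eigenvector $v$ of $H$ is then a top eigenvector of $K(H)$, and $\|A_Hv\|\le\|A\|$. By (18),
$$E\|A_H\|^p\le\operatorname{Tr}K(H)\le M\,v^TK(H)v\le M\,E\|A\|^p .$$

Let $R\to\infty$. Since $H$ has zero trace, the largest gap $G$ between its consecutive eigenvalues tends to infinity. Let $\Pi$ be the spectral projector above that gap. Then
$$\|\Pi A(I-\Pi)\|\le e^{-G}\|A_H\| .$$
Along a subsequence, $\Pi$ converges to a projector $\Pi_\infty\ne0,I$. Fatou's lemma gives $\Pi_\infty A(I-\Pi_\infty)=0$ almost surely, contrary to our assumption.

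Thus $K(H)=qI$ for some $H$ and some scalar $q$. By (18), $E\|A_Hv\|^p\ge q\|v\|^p$ for all $v$, and iteration gives $\rho\ge q$.

Finally, Weyl's inequality [13] states that $\sum_j|\lambda_j(B)|^p\le\operatorname{Tr}|B|^p$ for every square matrix $B$ and every $p>0$. Since $A_H$ has the same eigenvalues as the symmetric matrix $A$,
$$E\operatorname{Tr}|A|^p\le\operatorname{Tr}K(H)=Mq\le M\rho .$$

## APPENDIX B: ORDINARY STEPS FOR GAUSSIAN DATA

A step with $\eta=1$ gives
$$z'=\sigma^2z-\theta\sigma\,b^Ty,\qquad y'=(y-bb^Ty)+\theta(\theta\,b^Ty-\sigma z)b .$$

For each $h>0$, there is a constant $C_h$ such that $\|y_1+y_2\|^p\le(1+h)\|y_1\|^p+C_h\|y_2\|^p$. Fixing $h$ small and using (16) with $M=3$, we obtain, for some $c_1>0$,
$$E_bN(y')\le(1-c_1)N(y)+C\theta^p\big(N(y)+|z|^p\big).$$

The average $\frac12(|z+s|^p+|z-s|^p)$ is at most $|z|^p+|s|^p$ for $p\le2$. For $p>2$, it is at most $|z|^p+C(|z|^{p-2}s^2+|s|^p)$. Since $b$ and $-b$ have the same law, both cases give
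$$E_b|z'|^p\le(1+C\theta^2)|z|^p+C(\theta^2+\theta^p)N(y).$$

Put $\zeta=\lambda+E\theta^p$. Combining these bounds with (17),
$$EV(Tw)\le\Big[1-\frac{3r}4+C(\lambda+\nu\zeta)\Big]|z|^p+\Big[1-c_1+\frac{C\zeta}\nu+C_1r(1+t^{-2p})\Big]\nu N(y).$$

Fix $\beta$ with $C_1\beta^2\le c_1/2$, and let $\varepsilon\to0$. Then $\lambda=O(t^{2p+2}\ln(1/t))$ and $E\theta^p\le\max(\lambda,\lambda^{p/2})$. It follows that $\zeta=o(t^p)$ and $\lambda+\nu\zeta=o(r)$. Both brackets are therefore at most $1-r/2$ for small $\varepsilon$, as required.
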